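# TEST FUNCTIONS FOR THE ESCAPE PROBLEM: A SHORT PROOF OF THE MEAN EXIT TIME FORMULA FOR SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the formula of Ibayashi and Imaizumi for the mean time that stochastic gradient descent (SGD) needs to leave a ball around a quadratic minimum. Their proof combines a large deviation principle, a Hamilton–Jacobi equation and a Markov chain of excursions. Ours applies Itô's formula to two explicit functions. It covers every starting point and state-dependent noise, and it gives an error term. The printed formula needs two corrections: it holds on the logarithmic scale, and its constants belong to a different normalization from that of the displayed SGD equation. We prove the formula with the printed constants in the normalization in which they were derived, and with the correct constants for the displayed equation. We also treat discrete updates and perturbed covariances.

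## 1 INTRODUCTION

Neural networks are usually trained by SGD, and the noise of this algorithm affects the minimum at which training ends. One way to measure the effect is to ask how long SGD stays near a given minimum. Ibayashi & Imaizumi (2021), cited below as [II], study this *escape problem* for a ball of radius $r$ around a quadratic minimum. Let $B$ be the batch size, $\eta$ the learning rate and $\lambda$ the smallest eigenvalue of the Hessian. Their main result (Theorem 1 of [II]) gives, for small $\eta/B$, the mean exit times

$$\exp\Big[2\frac B\eta r^2\lambda\Big]\ \text{ for isotropic noise},\qquad \exp\Big[2\frac B\eta r^2\lambda^{1/2}\Big]\ \text{ for SGD noise}. \tag{1}$$

The proof goes through the theory of Freidlin & Wentzell (2012), which is designed for general drifts and domains. Here the drift is linear and the domain is round, which suggests a question:

*Can the exit time be read directly from the generator of the process?*

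It can. An exponential of one squared coordinate bounds the exit time from above, an exponential of the squared norm bounds it from below, and the two exponents agree.

The contributions are the following.

- We prove the main theorem of [II], in its correct form, from one differentiation and two choices of parameters (Section 3 and Section 4.2). The only tool from stochastic analysis is Itô's formula.
- We show that (1) is false as a literal equality, and identify the model for which its exponents are right (Section 4.3).
- We prove the corresponding forms of the other two SGD theorems of [II], on discrete updates and on perturbed covariances (Theorems 2 and 3).

### 1.1 COMPARISON WITH EXISTING PROOFS

Table 1 lists the closest arguments known to us.

| Study | Setting | Ingredients |
|---|---|---|
| Freidlin & Wentzell (2012); [II] | Diffusion in an attracted domain | Large deviations of paths, excursions, computation of the quasi-potential |
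| Jung (2012) | Discrete time, constant noise, slab | Large deviations and restarts; Chernoff and union bounds |
| Kersting et al. (2022) | Ball, scalar drift and noise matrices | Radial reduction, exact solution of a boundary value problem |
| **This paper** | Ball, anisotropic drift, state-dependent noise | Itô's formula for two functions |

Table 1: Proofs of two-sided estimates on the mean exit time.

The logarithmic asymptotics are a special case of Freidlin–Wentzell theory, and bounding exit times by test functions is classical (Kushner, 1967; Khasminskii, 2012). Our contribution is a pair of functions for which this classical method is sharp on both sides and from every starting point. The proof of Theorem 1 needs no variational problem, no solution of a differential equation, no tail estimate and no use of the Markov property.

**Notations**: $\|\cdot\|$ is the Euclidean norm or the associated operator norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We put $\varepsilon=\sqrt{\eta/B}$ and assume $\varepsilon<1$. The symbol $\mathcal O(\cdot)$ refers to $\varepsilon\to0$. Its constants may depend on the loss, the covariance, $r$ and the starting point, but not on $\eta$ or $B$.

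## 2 SETTING AND PROBLEM

### 2.1 STOCHASTIC GRADIENT DESCENT NEAR A MINIMUM

Let $\theta^*\in\mathbb R^d$ be a local minimum of a loss $L$, and let $C(\theta)$ be the covariance of the gradient noise. We use the coordinate $x=\theta-\theta^*$ and the ball $D=\{x:\|x\|<r\}$. Inside $D$, every process we study has one of the following forms.

**Continuous SGD**: With a $d$-dimensional Wiener process $w_t$,

$$dx_t=-Ax_t\,dt+\varepsilon\,\Sigma(x_t)^{1/2}\,dw_t. \tag{2}$$

**Discrete SGD**: With independent standard Gaussian vectors $\xi_k$,

$$x_{k+1}=(I-\eta A)x_k+\varepsilon\sqrt\eta\,\Sigma(x_k)^{1/2}\xi_k. \tag{3}$$

Here $A$ is symmetric positive definite, and $\Sigma(x)$ is positive semidefinite, measurable and bounded on $D$. We write $\mu$ and $\Lambda$ for the smallest and largest eigenvalues of $A$, and fix a unit vector $v$ with $Av=\mu v$.

### 2.2 MEAN EXIT TIME

**Definition 1** (Exit times). *For a fixed starting point $x_0\in D$, let*

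$$\tau=\inf\{t\ge0:x_t\notin D\},\qquad \nu=\eta\,\inf\{k\ge0:x_k\notin D\}.$$

The problem is to estimate $\mathbb E[\tau]$ and $\mathbb E[\nu]$. The subscript "SGD" refers to the covariance $C(\theta)$, and "isoSGD" to the case where $C(\theta)$ is replaced by $I$.

### 2.3 BASIC ASSUMPTIONS

**Assumption 1** (Quadratic minimum). *On $D$, the loss is quadratic, with a symmetric positive definite matrix $H^*$ whose smallest eigenvalue is $\lambda$.*

**Assumption 2** (Hessian covariance). *On $D$, $C(\theta)=H^*$.*

Positive definiteness is what the stability assumptions of [II] amount to for a quadratic loss. Their Assumptions 5 and 6 are not needed. They state Assumption 2 as an approximation and use it as an equality; Section 5 covers the approximate version.

Two normalizations occur in [II], and we treat both.

- **Model Q: $A=2H^*$ and $\Sigma=C^{1/2}$.** This is the system whose quasi-potential they compute. Their Section 4.3 uses the loss $x^\top H^*x$. Their Definition 3 weights the action by $C^{-1/2}$, whereas the action of (2) is weighted by $\Sigma^{-1}$.
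- **Model S: $A=H^*$ and $\Sigma=C$.** This is the SGD equation they display, their (3), with the loss $\frac12x^\top H^*x$ of their Assumption 1.

## 3 TEST FUNCTIONS

For a smooth function $f$ on $\mathbb R^d$, put

$$\mathcal Gf=-(Ax)^\top\nabla f+\frac{\varepsilon^2}{2}\operatorname{tr}(\Sigma\nabla^2f).$$

Since $\Sigma$ and $\nabla f$ are bounded on $D$, the stopped stochastic integral in Itô's formula has mean zero. This gives Dynkin's identity

$$\mathbb E[f(x_{t\wedge\tau})]-f(x_0)=\mathbb E\int_0^{t\wedge\tau}\mathcal Gf(x_s)\,ds. \tag{4}$$

Let $c>0$, let $P$ be either $I$ or $vv^\top$, and take

$$f(x)=\exp\big[c\|y\|^2/\varepsilon^2\big],\qquad y=Px.$$

Then $\nabla f=2c\varepsilon^{-2}fy$ and $\nabla^2f=f\,(2c\varepsilon^{-2}P+4c^2\varepsilon^{-4}yy^\top)$. For both choices of $P$ we have $x^\top Ay=y^\top Ay$, so

$$\mathcal Gf=f\Big[c\operatorname{tr}(P\Sigma)+\frac{2c}{\varepsilon^2}\,y^\top(c\Sigma-A)y\Big]. \tag{5}$$

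The exit time is determined by the value of $c$ at which the last term changes sign.

**Lemma 1.** *Suppose that constants $q_-,q_+>0$ satisfy*

$$q_-\Sigma(x)\preceq A\quad\text{and}\quad q_+\,v^\top\Sigma(x)v\ge\mu\qquad\text{for all }x\in D. \tag{6}$$

*Then, for every $x_0\in D$,*

$$\exp\Big[\frac{q_-r^2-\mathcal O(\varepsilon)}{\varepsilon^2}\Big]\le\mathbb E[\tau]\le\frac1\mu\exp\Big[\frac{q_+r^2}{\varepsilon^2}\Big].$$

*Proof.* **Upper bound:** Take $P=vv^\top$ and $c=q_+$. By (6), the first term in the bracket of (5) is at least $\mu$ and the second is nonnegative. As $f\ge1$, we get $\mathcal Gf\ge\mu$. Hence (4) gives $\mu\,\mathbb E[t\wedge\tau]\le e^{q_+r^2/\varepsilon^2}$. Let $t\to\infty$. In particular, $\tau$ is finite almost surely.

**Lower bound:** Take $P=I$ and $c=(1-\varepsilon)q_-$. By (6), $c\operatorname{tr}\Sigma\le\operatorname{tr}A$ and $c\Sigma-A\preceq-\varepsilon\mu I$. Put $K=\operatorname{tr}A/(2\varepsilon\mu)$. Then (5) and the inequality $\log u\le u$ give

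$$\mathcal Gf\le f\,(\operatorname{tr}A-2\varepsilon\mu\log f)=2\varepsilon\mu\,f\log\frac{e^K}{f}\le2\varepsilon\mu\,e^K.$$

Insert this in (4) and let $t\to\infty$. Since $\|x_\tau\|=r$, bounded convergence yields

$$\mathbb E[\tau]\ge\frac{e^{cr^2/\varepsilon^2}-e^{c\|x_0\|^2/\varepsilon^2}}{2\varepsilon\mu\,e^K}.$$

For small $\varepsilon$ the numerator is at least $\frac12e^{cr^2/\varepsilon^2}$, because $\|x_0\|<r$. The claim follows from $c=q_--\mathcal O(\varepsilon)$ and $\varepsilon^2K=\mathcal O(\varepsilon)$. $\square$

## 4 MEAN EXIT TIME ANALYSIS FOR SGD

### 4.1 MAIN RESULTS

**Theorem 1** (Continuous SGD). *Let Assumptions 1 and 2 hold, and let $x_0\in D$ be arbitrary. In Model Q,*

$$\mathbb E[\tau_{\rm isoSGD}]=\exp\Big[\frac B\eta\big(2r^2\lambda+\mathcal O(\varepsilon)\big)\Big],\qquad \mathbb E[\tau_{\rm SGD}]=\exp\Big[\frac B\eta\big(2r^2\lambda^{1/2}+\mathcal O(\varepsilon)\big)\Big].$$

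*In Model S,*

$$\mathbb E[\tau_{\rm isoSGD}]=\exp\Big[\frac B\eta\big(r^2\lambda+\mathcal O(\varepsilon)\big)\Big],\qquad \mathbb E[\tau_{\rm SGD}]=\exp\Big[\frac B\eta\big(r^2+\mathcal O(\varepsilon)\big)\Big].$$

The first line is (1), with an error term. The next result is the counterpart of Theorem 2 of [II]. Its proof, in Appendix A, is not needed for Theorem 1.

**Theorem 2** (Discrete SGD). *In the four cases of Theorem 1, let $q$ be $2\lambda$, $2\lambda^{1/2}$, $\lambda$ and $1$, respectively. If $\eta\Lambda\le1/2$, then*

$$\Big(1-\frac{\eta\Lambda}2\Big)qr^2-\mathcal O(\varepsilon)\le\frac\eta B\log\mathbb E[\nu]\le\Big(1-\frac{\eta\mu}2\Big)qr^2+\mathcal O(\varepsilon).$$

Thus discrete and continuous SGD have the same exponent in the limit $\eta\to0$.

### 4.2 PROOF FOR THEOREM 1

By Lemma 1, it suffices to verify (6) with $q_-=q_+=q$. For this we check that $q\Sigma\preceq A$ and $q\Sigma v=Av$. In both models, $H^*v=\lambda v$.

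**Isotropic case:** Here $\Sigma=I$. We have $\lambda I\preceq H^*$, with equality on $v$. So $q=2\lambda$ works in Model Q, and $q=\lambda$ in Model S.

**Anisotropic case:** Every eigenvalue $h$ of $H^*$ satisfies $\lambda^{1/2}h^{1/2}\le h$. Hence $2\lambda^{1/2}H^{*1/2}\preceq2H^*$, with equality on $v$, and $q=2\lambda^{1/2}$ works in Model Q. In Model S we have $\Sigma=A$, so $q=1$ works. $\square$

### 4.3 RELATION TO THE PRINTED STATEMENTS

Our statements differ from those printed in [II] in three ways. Each difference is forced.

**Logarithmic scale**: In Model Q, Lemma 1 bounds $\mathbb E[\tau]$ by $1/(2\lambda)$ times the value in (1). Literal equality therefore fails for every $\varepsilon$ once $\lambda>1/2$. The bounds argued for in Appendix B of [II] have the form $\exp[\varepsilon^{-2}(V_0\pm\delta)]$, for any fixed $\delta>0$ and small $\varepsilon$, and the revised version of that paper also states logarithmic limits. Theorem 1 has this meaning, with $\delta$ improved to $\mathcal O(\varepsilon)$.

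**Normalization**: By Theorem 1, the exponents in (1) do not describe Model S. The isotropic one is too large by a factor of two, and the anisotropic one is right only if $\lambda=1/4$. In Model S with $C=H^*$, the exponent does not depend on sharpness at all.

**Discretization**: [II] assert that $\mathbb E[\nu]-\mathbb E[\tau]$ is of order $\sqrt\eta$. This cannot hold uniformly over small $\eta/B$. For fixed $\eta\le1/(2\Lambda)$ and $B\to\infty$, Theorems 1 and 2 give $\mathbb E[\tau]\to\infty$ and $\mathbb E[\nu]/\mathbb E[\tau]\to0$.

## 5 FURTHER INVESTIGATION ON THE COVARIANCE MATRIX

Lemma 1 allows state-dependent noise, so Assumption 2 can be relaxed with no further probabilistic work.

**Assumption 3** (Variant of Assumption 2). *There are constants $0<c_1\le c_2$ such that $c_1H^*\preceq C(\theta)\preceq c_2H^*$ on $D$.*

This includes Assumption 7 of [II], where $C=H^*G$ and the eigenvalues of $G$ lie in $[c_1,c_2]$. Indeed, the symmetric matrix $H^{*-1/2}CH^{*-1/2}$ is then similar to $G$. It also includes the approximate form of Assumption 2: if $\|C(\theta)-H^*\|\le\gamma\lambda$ with $\gamma<1$, take $c_1=1-\gamma$ and $c_2=1+\gamma$.

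**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $x_0\in D$. In Model Q,*

$$\frac{2r^2\lambda^{1/2}}{\sqrt{c_2}}-\mathcal O(\varepsilon)\le\frac\eta B\log\mathbb E[\tau_{\rm SGD}]\le\frac{2r^2\lambda^{1/2}}{\sqrt{c_1}}+\mathcal O(\varepsilon).$$

*In Model S, the same holds with the leading terms $r^2/c_2$ and $r^2/c_1$.*

The constants for Model Q are those of Theorem 3 of [II]. The isotropic case does not involve $C$ and is unchanged.

*Proof for Theorem 3.* In Model S, (6) holds with $q_-=1/c_2$ and $q_+=1/c_1$. For Model Q, recall that $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$ (Bhatia, 1997, Chapter V). Hence $\sqrt{c_1}H^{*1/2}\preceq\Sigma\preceq\sqrt{c_2}H^{*1/2}$. As in Section 4.2, (6) then holds with $q_-=2\sqrt{\lambda/c_2}$ and $q_+=2\sqrt{\lambda/c_1}$. Apply Lemma 1. $\square$

## 6 RELATED WORKS

We group the earlier work by method.

**Large deviations**: The logarithmic law for mean exit times is due to Freidlin & Wentzell (2012); see also Dembo & Zeitouni (2010, Section 5.7). Zabczyk (1985) related it to control theory. These results cover far more drifts and domains than Lemma 1. Sharp prefactors, which we do not pursue, are obtained for gradient systems by Nectoux (2017).

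**Test functions**: Deducing exit estimates from inequalities on $\mathcal Gf$ is the stochastic Lyapunov method of Kushner (1967) and Khasminskii (2012). Exponentials of perturbed quasi-potentials serve as barriers in the PDE approach of Ishii & Souganidis (2015). Ozgul et al. (2026, Theorem D.1) use an exponential Lyapunov function to bound an exit time of SGD from below. Our lower bound belongs to this family. We exponentiate the squared norm instead of the quasi-potential because it is constant on $\partial D$, which lets one inequality handle every starting point.

**Linear systems**: When $A$ and $\Sigma$ are constant multiples of the identity, the mean exit time has an exact integral formula (Graczyk & Jakubowski, 2008; Grebenkov, 2014; Kersting et al., 2022). From it, Kersting et al. (2022, Theorem 7) derive the upper bound of Lemma 1 in that case, with an additional factor $1/d$. For autoregressive processes with constant noise, the exit exponent was studied by Klebaner & Liptser (1996) and Jung (2012). The factor $1-\eta\mu/2$ in Theorem 2 agrees with their formulas, and the restart step in Appendix A follows their work.

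## 7 CONCLUSION

The exponent of the mean exit time of SGD from a ball around a quadratic minimum follows from the single identity (5). Projecting on the flattest direction gives the upper bound, and using the full norm gives the lower bound. The argument recovers the exponents of [II] for the system they compute with, corrects them for the equation they display, and extends directly to state-dependent noise.

## A PROOF FOR THEOREM 2

Section 4.2 verified (6) with $q_\pm=q$, so Theorem 2 follows from the next lemma. The lemma also applies under Assumption 3.

**Lemma 2.** *Assume (6) and $\eta\Lambda\le1/2$. Put $p_-=(1-\eta\Lambda/2)q_-$ and $p_+=(1-\eta\mu/2)q_+$. Then, for every $x_0\in D$,*

$$p_-r^2-\mathcal O(\varepsilon)\le\varepsilon^2\log\mathbb E[\nu]\le p_+r^2+\mathcal O(\varepsilon).$$

*Proof.* Write $N=\nu/\eta$, $M=I-\eta A$ and $\rho=1-\eta\mu$, so that $\frac12I\preceq M\preceq I$ and $Mv=\rho v$. Condition (6) gives, on $D$,

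$$2\eta p_-\Sigma\preceq I-M^2,\qquad 2\eta p_+\,v^\top\Sigma v\ge1-\rho^2. \tag{7}$$

Since $\frac34q_\pm\le p_\pm\le q_\pm$, the error terms below are uniform in $\eta$. A subscript $x$ on $\mathrm P$ or $\mathbb E$ indicates the starting point.

**Upper bound:** Let $Z$ be a standard Gaussian variable independent of the process, and let $s_n^2=\varepsilon^2(1-\rho^{2n})/(2p_+)$. We claim that for all $x\in\mathbb R^d$ and $n\ge0$,

$$\mathrm P_x(N\le n)\ge\mathrm P(\rho^nv^\top x+s_nZ\ge r). \tag{8}$$

If $x\notin D$, the left side is $1$. If $x\in D$ and $n=0$, the right side is $0$. Assume (8) for $n$, and let $x\in D$. Conditioning on the first step gives

$$\mathrm P_x(N\le n+1)\ge\mathrm P_x(\rho^nv^\top x_1+s_nZ\ge r).$$

The variable on the right is Gaussian with mean $\rho^{n+1}v^\top x<r$. Its variance is $s_n^2+\rho^{2n}\varepsilon^2\eta\,v^\top\Sigma(x)v$, which is at least $s_{n+1}^2$ by (7). Since the mean is below $r$, lowering the variance lowers the probability. This proves (8) for $n+1$.

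Take $n=\lceil\log(1/\varepsilon)/(\eta\mu)\rceil$, so that $\rho^n\le\varepsilon$, and put

$$z=\frac{(1+\varepsilon)r}{s_n}=\frac{r\sqrt{2p_+}}{\varepsilon}+\mathcal O(1).$$

By (8), from any point of $D$ the process exits within $n$ steps with probability at least

$$\beta:=\mathrm P(Z\ge z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}.$$

Restarting every $n$ steps gives $\mathrm P(N>jn)\le(1-\beta)^j$. Hence $\mathbb E[\nu]\le\eta n/\beta$. Since $\eta n=\mathcal O(\log(1/\varepsilon))$, the upper bound follows.

**Lower bound:** Let $c=(1-\varepsilon)p_-$ and $f(x)=e^{c\|x\|^2/\varepsilon^2}$. Fix $x\in D$ and put $R=I-2c\eta\Sigma(x)$. By (7) and $I-M^2\succeq\eta A\succeq\eta\mu M^2$,

$$R\succeq M^2+\varepsilon(I-M^2)\succeq(1+\varepsilon\eta\mu)M^2.$$

Therefore $MR^{-1}M\preceq(1-\varepsilon\eta\mu/2)I$. Also $(\det R)^{-1/2}\le(\det M)^{-1}\le e^{2\eta\operatorname{tr}A}$, because $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$. Completing the square in the Gaussian integral gives

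$$\mathbb E_x[f(x_1)]=(\det R)^{-1/2}\exp\Big[\frac c{\varepsilon^2}x^\top MR^{-1}Mx\Big]\le f(x)\exp\Big[\eta\Big(2\operatorname{tr}A-\frac{\varepsilon\mu}2\log f(x)\Big)\Big].$$

Put $K=4\operatorname{tr}A/(\varepsilon\mu)$. If $\log f(x)\ge K$, the right side is at most $f(x)$. Otherwise it is at most $f(x)+e^K(e^{2\eta\operatorname{tr}A}-1)$. Since $2\eta\operatorname{tr}A\le d$, in both cases

$$\mathbb E_x[f(x_1)]-f(x)\le2\eta\,e^{K+d}\operatorname{tr}A.$$

Sum this over the steps before $N\wedge m$ and let $m\to\infty$. As $N$ is finite almost surely and $\|x_N\|\ge r$, Fatou's lemma gives

$$e^{cr^2/\varepsilon^2}-e^{c\|x_0\|^2/\varepsilon^2}\le2e^{K+d}(\operatorname{tr}A)\,\mathbb E[\nu].$$

The lower bound follows as in Lemma 1, because $c=p_--\mathcal O(\varepsilon)$ and $\varepsilon^2K=\mathcal O(\varepsilon)$. $\square$
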